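# Exact Sparse and Structured Hopfield Retrieval from a Vertex Test

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse Hopfield networks can recover a memory with zero error in a single update. Santos, Niculae, McNamee and Martins (2024) proved this, together with exponential storage capacity and an extension to pattern associations, using the margin theory of Fenchel-Young losses and two results on points on a sphere. We give a short, self-contained proof of all these guarantees. First-order optimality at a *vertex* replaces the margin theory, one lemma covers both *sparse* and *structured* retrieval, and one change of variables yields both capacity bounds.

## 1 Introduction

An associative memory recovers a stored pattern from a corrupted copy (Hopfield, 1982). The continuous networks of Ramsauer et al. (2021) hold exponentially many patterns, but their softmax update gives every pattern a positive weight, so recovery is approximate. The main result of Santos et al. (2024, Prop. 2) is that recovery becomes **exact** when the update comes from a Fenchel-Young loss with a **margin**. They complete this result with capacity bounds (their Prop. 3) and a structured version (their Props. 4–5).

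We reprove all four statements, numbered as in the original. The simplification comes from one observation. Exact retrieval asks only whether a given vertex of a polytope maximizes a concave function. For entmax, normmax and SparseMAP, the gradient of the regularizer at a vertex is a multiple of that vertex (on the regularized coordinates), so a single inner product answers the question.

The paper contributes the following:

- A **vertex test** gives the margins of all three transformations (§3.1, §4.1). It replaces two margin theorems of Blondel et al. (2020), the estimation of a supremum, and a limiting argument.
- One **score gap** lemma replaces the separate retrieval proofs for patterns and for pattern associations (§3.2, §4.2).
- One **rescaling** of a spherical cap gives both capacity bounds in every dimension, without Gamma functions or asymptotics (§3.3).

These savings concern the argument as a whole. If the margin is simply assumed, the original deduction of Prop. 2 is already short, and ours streamlines the same ingredients. The proofs, given in full in the appendices, use no result of Santos et al. or Blondel et al., and no theorem on spherical codes.

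**Notation.** The standard basis of $\mathbb R^N$ is $e_1,\dots,e_N$, and its convex hull is the simplex $\triangle_N$. Unmarked norms are Euclidean, and $\sigma_{\max}$ is the spectral norm. For $V\subseteq[N]$, the vector $y_V$ is $y$ with its coordinates outside $V$ set to zero. Perturbation radii $\epsilon$ are nonnegative.

## 2 Background

### 2.1 Sparse Transformations and Margins

Fix $\mathcal Y\subseteq\{0,1\}^N$ with $|\mathcal Y|\ge2$, and a convex regularizer $\Omega:\mathrm{conv}(\mathcal Y)\to\mathbb R$. As usual, $\Omega$ is lower semicontinuous, so that the following maximum exists:

$$\Omega^*(\theta)=\max_{y\in\mathrm{conv}(\mathcal Y)}\ \theta^\top y-\Omega(y).\tag{1}$$

We write $\hat y(\theta)=v$ when $v$ is the unique maximizer. The **Fenchel-Young loss** $L_\Omega(\theta;v)=\Omega(v)+\Omega^*(\theta)-\theta^\top v$ vanishes exactly when $v$ is a maximizer.

In the **simplex case**, $\mathcal Y=\{e_1,\dots,e_N\}$ and $\Omega$ is strictly convex, so the maximizer is always unique. For $1<\alpha<\infty$, the regularizers

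$$\Omega^T_\alpha(y)=\frac{\|y\|_\alpha^\alpha-1}{\alpha(\alpha-1)},\qquad \Omega^N_\alpha(y)=\|y\|_\alpha-1$$

give **$\alpha$-entmax** (Peters et al., 2019) and **$\alpha$-normmax** (Blondel et al., 2020). For general $\mathcal Y$, the choice $\Omega(y)=\frac12\|y_V\|^2$ gives **SparseMAP** (Niculae et al., 2018). Here $V$ indexes the unary variables, and $V=[N]$ when there are no high order interactions.

**Definition 1 (Margins).** In the simplex case, $L_\Omega$ has **margin** $m$ if, for all $\theta$ and $i$,

$$L_\Omega(\theta;e_i)=0\iff \theta_i-\theta_j\ge m\ \text{ for all }j\ne i.$$

In general, the **structured margin** is the least $m\ge0$ such that, for all $\theta$ and all $v\in\mathcal Y$,

$$\theta^\top(v-w)\ge\tfrac m2\|v-w\|^2\ \text{ for all }w\in\mathcal Y\quad\Longrightarrow\quad L_\Omega(\theta;v)=0.$$

### 2.2 Hopfield-Fenchel-Young Networks

The memory patterns $x_1,\dots,x_N\in\mathbb R^D$ form the rows of a matrix $X$, and $M=\max_i\|x_i\|$. At inverse temperature $\beta>0$, the energy and the update are

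$$E(q)=\tfrac12\|q\|^2-\beta^{-1}\Omega^*(\beta Xq)+\mathrm{const.},\qquad T(q)=X^\top\hat y(\beta Xq).$$

On the simplex, Santos et al. write the energy as $-\beta^{-1}L_\Omega(\beta Xq;\mathbf 1/N)+\frac12\|q-X^\top\mathbf 1/N\|^2+\mathrm{const}$. This is the same function, because the terms linear in $q$ cancel. Wherever the maximizer is unique we have $\nabla\Omega^*=\hat y$, and hence

$$\nabla E(q)=q-T(q).\tag{2}$$

The identity $\nabla\Omega^*=\hat y$ is part of the original definition of $\hat y$. App. A proves it for completeness.

**Definition 2 (One-step retrieval).** A query $q$ **retrieves** $x$ if $T(q)=T(x)=x$. The iteration started at $q$ then reaches $x$ in one step and stays there.

## 3 Sparse Hopfield Networks

### 3.1 Margins from a vertex test

Every margin in this paper is read off from the next result, whose proof is in App. B.1.

**Proposition 1 (Vertex test).** *Suppose $\|w_V\|$ is the same for all $w\in\mathcal Y$. Let $v\in\mathcal Y$, and suppose $\Omega$ extends to a convex function on $\mathbb R^N$ with gradient $m\,v_V$ at $v$. Then*

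$$L_\Omega(\theta;v)=0\iff\theta^\top(v-w)\ge\tfrac m2\|v_V-w_V\|^2\ \text{ for all }w\in\mathcal Y.\tag{3}$$

On the simplex, take $V=[N]$ and note that $\frac12\|e_i-e_j\|^2=1$ for $j\ne i$. Since

$$\nabla\Omega^T_\alpha(e_i)=\frac{e_i}{\alpha-1},\qquad\nabla\Omega^N_\alpha(e_i)=e_i,$$

entmax has margin $1/(\alpha-1)$ and normmax has margin $1$.

### 3.2 Score gaps and exact retrieval

Fix $v\in\mathcal Y$ and let $x=X^\top v$. Define the **score gap** $g$, the **separation** $\Delta$, and the radius $R$ by

$$g(q)=\min_{w\in\mathcal Y\setminus\{v\}}q^\top X^\top(v-w),\qquad\Delta=g(x),\qquad R=\max_{w\in\mathcal Y}\|X^\top(v-w)\|.$$

Call $c$ a **threshold** at $v$ if $\hat y(\theta)=v$ whenever $\theta^\top(v-w)\ge c$ for all $w\in\mathcal Y\setminus\{v\}$.

**Lemma 1 (Score gap).** *Let $c$ be a threshold at $v$, and suppose $\Delta\ge c/\beta$. Then $x$ is a stationary point of $E$, and every $q$ with $g(q)\ge c/\beta$ retrieves $x$. If $\Delta\ge c/\beta+R\epsilon$, this includes every $q$ with $\|q-x\|\le\epsilon$.*

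In the simplex case with $v=e_i$, the separation is $\Delta_i=\min_{j\ne i}x_i^\top(x_i-x_j)$, and a margin is a threshold. This leads to the main theorem, which holds for every loss with a margin, whether or not Prop. 1 applies to it.

**Proposition 2 (Exact retrieval).** *In the simplex case, let $L_\Omega$ have margin $m$.*

1. *If $\Delta_i\ge m/\beta$, then $x_i$ is a stationary point of $E$. The converse holds when $x_i\notin\mathrm{conv}\{x_j:j\ne i\}$.*
2. *If $\Delta_i\ge m/\beta$, then every $q$ with $q^\top(x_i-x_j)\ge m/\beta$ for all $j\ne i$ retrieves $x_i$.*
3. *If $\Delta_i\ge m/\beta+2M\epsilon$, then every $q$ with $\|q-x_i\|\le\epsilon$ retrieves $x_i$.*

Both results are proved in App. B.2.

Item 2 spells out the condition $\Delta_i\ge m/\beta$, which the original proof carries over from item 1. Without it the query reaches $x_i$ but may leave again. For example, 2-entmax with $D=\beta=1$, $x_1=1$ and $x_2=2$ has the trajectory $-1\mapsto1\mapsto2$.

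### 3.3 Storage capacity

We treat designed and random patterns together, at an arbitrary angle.

**Proposition 3 (Exponential capacity).** *In the simplex case, let $L_\Omega$ have margin $m$. Let $D\ge2$, $0<\varphi<\pi/2$, $s=\sin\varphi$, and*

$$\epsilon\le\frac M2(1-\cos\varphi)-\frac m{2\beta M}.\tag{4}$$

*Say that $N$ patterns on the sphere of radius $M$ are stored if each is retrieved by every query within distance $\epsilon$ of it.*

1. *If $N\le\lceil2s^{-(D-1)}\rceil$, some placement of $N$ patterns is stored.*
2. *If $0<p<1$ and $N\le2\sqrt p\,s^{-(D-1)/2}$, then $N$ independent uniform patterns are stored with probability at least $1-p$.*

App. B.3 has the proof. The two original bounds are special cases:

- With $\varphi=\pi/3$, item 1 stores at least $\sqrt3\,(2/\sqrt3)^D$ patterns for $\epsilon\le\frac M4-\frac m{2\beta M}$. This radius is positive when $M^2>2m/\beta$.
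- With $\varphi=1/\zeta$ and $\zeta>1$, we have $1/s>\zeta$. Item 2 therefore stores $\lfloor2\sqrt p\,\zeta^{(D-1)/2}\rfloor$ patterns for $\epsilon\le\frac M2\left(1-\cos\frac1\zeta\right)-\frac m{2\beta M}$.

As in the original proof, we read the $\mathcal O(\cdot)$ in these claims as an achievable number of patterns, and "equidistantly" as a lower bound on pairwise angles. The journal version says "optimally placed" (Santos et al., 2025, Prop. 10). The polynomial prefactors that appear inside the original proof are also recovered in App. B.3.

## 4 Structured Hopfield Networks

Throughout this section, $\Omega(y)=\frac12\|y_V\|^2$ and $\|w_V\|$ is constant on $\mathcal Y$. Santos et al. also require the high order part of $w$ to have constant norm, which we do not need.

### 4.1 Structured margins

Because $\nabla\Omega(v)=v_V$, the vertex test applies with $m=1$. It describes the zero set of the loss exactly, and the margin follows at once (App. B.4).

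**Proposition 4 (SparseMAP margin).** *The SparseMAP loss has structured margin at most $1$, with equality when $V=[N]$.*

### 4.2 Retrieval of pattern associations

Fix $v\in\mathcal Y$ and let $\rho=\max_{w\in\mathcal Y}\|v-w\|$. If $\mathcal Y$ lies on a sphere of radius $r$, then $\rho\le2r$. Take $g$ and $\Delta$ as in §3.2.

**Proposition 5 (Exact structured retrieval).** *Suppose $\Delta\ge\rho^2/(2\beta)$. Then $X^\top v$ is a stationary point of $E$, and every $q$ with $g(q)\ge\rho^2/(2\beta)$ retrieves it. If*

$$\Delta\ge\frac{\rho^2}{2\beta}+\epsilon\min\{\sigma_{\max}(X)\rho,\ M\rho^2\},$$

*then every $q$ within distance $\epsilon$ of $X^\top v$ retrieves it.*

This is Lemma 1 with $c=\rho^2/2$. The proof in App. B.5 includes uniqueness of the maximizer, which needs checking because $\Omega$ may fail to be strictly convex when $V\ne[N]$.

That proof also shows that only the unary coordinates contribute to the threshold. For sequential $k$-subsets, two structures differ in at most $2k$ variables, each encoded by two unary bits. Hence $c=2k$ is a threshold, whereas the original analysis uses $6k$.

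## 5 Related Work

Hu et al. (2023) studied the sparsemax network and bounded its retrieval error. The closest work to ours is Santos et al. (2024), to whom the guarantees in Props. 2–5 are due, as is the idea of combining a margin with the Cauchy-Schwarz inequality. Santos et al. (2025) extend the framework to post-transformations such as layer normalization, which we do not treat. We know of no shorter earlier proof of these guarantees. Table 1 compares the two routes.

**Table 1.** Ingredients of the two proofs.

| Statement | Santos et al. (2024) | This paper |
|---|---|---|
| Entmax and normmax margins | Blondel et al. (2020, Prop. 7) | Vertex test |
| SparseMAP margin | Blondel et al. (2020, Prop. 8), a bound on a supremum of ratios, and a limit | The same test |
| Sparse and structured retrieval | Two separate arguments | Lemma 1 |
| Designed capacity | Asymptotic Chabauty-Shannon-Wyner bound | Cap estimate (5) |
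| Random capacity | Tail bound of Brauchart et al. (2018), then its inversion | The same estimate |

The vertex test is an instance of the textbook first-order optimality condition (Boyd & Vandenberghe, 2004, §4.2.3). The link between margins and subgradients at a vertex is due to Blondel et al. (2020, Prop. 5), who develop it into general margin formulas. Our point is that, for the regularizers at hand, evaluating the gradient makes those formulas unnecessary.

The greedy step in App. B.3 is the covering argument of Chabauty (1953), Shannon (1959) and Wyner (1965), whose bound Jenssen et al. (2018) improved by a factor of order $D$. The union bound stands in for the product bound of Brauchart et al. (2018, Prop. 3.5). The cap estimate is elementary, and we claim no priority for it. Hu et al. (2024) take the connection between Hopfield capacity and spherical codes further.

## 6 Conclusions

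Exact retrieval in sparse and structured Hopfield networks follows from an optimality condition at a vertex and a Lipschitz bound on the score gap. Exponential capacity needs only one more step, a comparison of a cap with a hemisphere. This route also removes a hypothesis in the structured case and makes the capacity bounds explicit in every dimension.

## A Gradient of the Energy

This is the standard argument of Danskin (1966). Let $y_0$ be the unique maximizer in (1) at $\theta$, and let $y_h$ be any maximizer at $\theta+h$. Evaluating each objective at the other's maximizer gives

$$h^\top y_0\le\Omega^*(\theta+h)-\Omega^*(\theta)\le h^\top y_h.$$

By lower semicontinuity, every cluster point of $y_h$ as $h\to0$ is a maximizer at $\theta$. Compactness then gives $y_h\to y_0$. Thus $\nabla\Omega^*(\theta)=y_0$, and the chain rule gives (2).

## B Proofs of Main Text

### B.1 Proof of Proposition 1

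The function $f(y)=\theta^\top y-\Omega(y)$ is concave, with $\nabla f(v)=\theta-mv_V$. It is maximized over $\mathrm{conv}(\mathcal Y)$ at $v$ if and only if

$$(\theta-mv_V)^\top(v-w)\ge0\quad\text{for all }w\in\mathcal Y.$$

Indeed, if this fails for some $w$, a small step towards $w$ increases $f$. If it holds, it extends to the convex hull by averaging, and there $f(y)\le f(v)+\nabla f(v)^\top(y-v)\le f(v)$.

Finally, $\|v_V\|=\|w_V\|$ gives $v_V^\top(v-w)=\frac12\|v_V-w_V\|^2$, so the displayed condition is the right side of (3). ∎

### B.2 Proof of Lemma 1 and Proposition 2

**Lemma 1.** By the definition of a threshold, $g(q)\ge c/\beta$ implies $T(q)=x$. This applies to $q=x$, so $x$ is fixed, and it is stationary by (2). For the last claim, $g$ is a minimum of $R$-Lipschitz linear functions, so $g(q)\ge\Delta-R\|q-x\|$. ∎

**Proposition 2.** Lemma 1 with $v=e_i$, $c=m$ and $R=\max_j\|x_i-x_j\|\le2M$ gives everything except the converse in item 1.

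If $x_i$ is stationary, (2) gives $x_i=\sum_jy_jx_j$ with $y=\hat y(\beta Xx_i)$. If $y_i<1$, then $x_i=\sum_{j\ne i}\frac{y_j}{1-y_i}x_j$ lies in the convex hull of the other patterns, which is excluded. So $y=e_i$, and the margin gives $\beta\Delta_i\ge m$. ∎

### B.3 Proof of Proposition 3

If all pairwise angles are at least $\varphi$, then (4) gives $\Delta_i\ge M^2(1-\cos\varphi)\ge m/\beta+2M\epsilon$ for every $i$. The patterns are then stored, by Prop. 2(3).

Let $a$ be the fraction of the sphere covered by a cap of angular radius $\varphi$. On the unit sphere, this cap is the graph of $z\mapsto\sqrt{1-\|z\|^2}$ over the ball of radius $s$ in $\mathbb R^{D-1}$. Substituting $z=su$, its area is

$$\int_{\|z\|<s}\frac{dz}{\sqrt{1-\|z\|^2}}=s^{D-1}\int_{\|u\|<1}\frac{du}{\sqrt{1-s^2\|u\|^2}}\le s^{D-1}\int_{\|u\|<1}\frac{du}{\sqrt{1-\|u\|^2}}.$$

The last integral is the area of a hemisphere, so

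$$a\le\tfrac12s^{D-1}.\tag{5}$$

For item 1, place each new pattern outside the caps around the earlier ones. By (5), fewer than $2s^{-(D-1)}$ caps cannot cover the sphere, so we can place $N$ patterns.

For item 2, each pair forms an angle below $\varphi$ with probability $a$. The probability that some pair does so is at most $\binom N2a\le N^2s^{D-1}/4\le p$. ∎

**Remark (polynomial prefactors).** This is not needed for Prop. 3. Let $\kappa\sim(2\pi D)^{-1/2}$ be the volume of the unit ball of $\mathbb R^{D-1}$ divided by the area of the unit sphere of $\mathbb R^D$. Bounding the first integrand above by $1/\cos\varphi$ gives $a\le\kappa s^{D-1}/\cos\varphi$. Using polar coordinates with $\|z\|=\sin t$ instead gives

$$a=\kappa(D-1)\int_0^\varphi\sin^{D-2}t\,dt\le\kappa\varphi^{D-1}.$$

In place of (5), these yield the counts $\cos\varphi/(\kappa s^{D-1})$ and, for $\varphi=1/\zeta$, $\sqrt{2p/\kappa}\,\zeta^{(D-1)/2}$. These are the counts in the appendix of Santos et al. (2024).

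### B.4 Proof of Proposition 4

Since $\|v_V-w_V\|\le\|v-w\|$, equivalence (3) with $m=1$ shows that the structured margin is at most $1$.

Now let $V=[N]$ and $0\le m'<1$. The score $\theta=m'v$ satisfies $\theta^\top(v-w)=\frac{m'}2\|v-w\|^2$ for all $w\in\mathcal Y$. It meets the premise of Def. 1 for $m'$, yet $L_\Omega(\theta;v)\ne0$ by (3). The margin is therefore $1$. ∎

### B.5 Proof of Proposition 5

We claim that any $c>0$ with $c\ge\frac12\max_w\|v_V-w_V\|^2$ is a threshold at $v$. In particular, $c=\rho^2/2$ is one.

Suppose $\theta^\top(v-w)\ge c$ for all $w\ne v$. By (3), $v$ is a maximizer in (1). Any maximizer $y$ has $y_V=v_V$, since otherwise $(y+v)/2$ would do strictly better. Hence $\Omega(y)=\Omega(v)$, and so $\theta^\top y=\theta^\top v$. Every other point of $\mathcal Y$ has a strictly lower score than $v$, so $y=v$. This proves the claim.

The entries of $v-w$ lie in $\{0,\pm1\}$, so

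$$\|X^\top(v-w)\|\le\min\{\sigma_{\max}(X)\|v-w\|,\ M\|v-w\|_1\}\le\min\{\sigma_{\max}(X)\rho,\ M\rho^2\}.$$

This bounds $R$, and Lemma 1 gives all three assertions. ∎
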